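\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Qr}{Qr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\round}{round}

\begin{document}

\title{Exact Orientation Determination of Cryo-EM Images in Nearly Linear Time
Using Block Stochastic Riemannian Subgradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
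\maketitle

\begin{abstract}
The orientations of $K$ Cryo-EM images can be estimated from common lines by
least unsquared deviation (LUD). Zhang, Gou, Liu, Wang and Ye showed that their
block stochastic Riemannian subgradient method finds an $\varepsilon$-stationary
point of this problem in $O(\varepsilon^{-4})$ iterations. We prove that, in the
standard random model with detection rate $p\gtrsim\sqrt{\log K/K}$, the same
iteration converges linearly to the true orientations, for all block and batch
sizes, when it is run with step halving from a new sparse initialization. The
dependence on $\varepsilon$ drops to $\log(1/\varepsilon)\log\log(1/\varepsilon)$.
With small batches the total work is $K/p^2$ up to logarithms, although there are
about $K^2/2$ common lines. The condition on $p$ is optimal for LUD up to a
constant, and a one-step lower bound matches our rate up to a logarithm.
\end{abstract}

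\section{Introduction}

Single-particle cryogenic electron microscopy (Cryo-EM) produces many noisy
projections of a molecule in unknown orientations. The Fourier transforms of any
two projections agree along a line. Common-line methods detect this line for
pairs of images, and then look for rotations that are consistent with the
detections. Since most detections may be wrong, Wang, Singer and Wen \cite{WSW}
proposed to measure consistency by a sum of unsquared residuals, the LUD objective.

Zhang et al.\ \cite{ZGLWY} minimize this objective by \emph{stochastic ReSync}, a
Riemannian subgradient method that updates a random block of rotations from a
random batch of images. It has stochastic gradient (SGD), block coordinate (BCD)
and block stochastic (BSGD) variants. Their main theorem bounds the number of
iterations needed for $\varepsilon$-stationarity by $O(\varepsilon^{-4})$. They
leave open a finer analysis of the rate and the comparison of the three variants.

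\textbf{Related work.} The exponent $4$ comes from the general theory of weakly
convex minimization \cite{DD,LCDQZS}, and Li and Pan \cite{LP} showed that it is
optimal for that class in the dimension-free oracle model. Composite structure
allows $\varepsilon^{-3}$, up to logarithms, with other algorithms and oracles;
see \cite{DP} and, for a different stationarity notion on manifolds, \cite{XJLS}.
Local linear rates are known when sharpness is assumed \cite{LCDQZS,CHGG}. In
particular, Davis, Drusvyatskiy and Charisopoulos \cite{DDC} analyze the
step-halving schedule that we use. These rates depend on a Euclidean condition
number, which can grow with $K$.

The closest recovery result is due to Liu, Li and So \cite{LLS}. They observe
complete relative rotations instead of common lines. When all pairs are observed,
they prove that full-batch ReSync converges to the truth with factor $1-p/16$ per
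iteration if $p^7\gtrsim\log K/K$. For common lines, Singer and Shkolnisky
\cite{SS} and Hadani and Singer \cite{HS} determined the spectrum behind the
eigenvector method. That method becomes informative at $p\asymp K^{-1/2}$
\cite{SS}, but its output is only approximate. We know of no published exact
recovery guarantee for a subgradient method on corrupted common lines.

\textbf{Motivations.} A stationarity bound does not say whether the computed
orientations are correct. Nor does it explain the saving from subsampling, which
is a question about the dependence on $K$, $p$ and the batch size. We address both
questions in the random model of \cite{SS}, on which the synthetic experiments of
\cite{ZGLWY} are based. The main obstacle is that a common line constrains only
two of the three degrees of freedom of a relative rotation. Even a correct line can
therefore push the worst image further from the truth.

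\textbf{Main contributions.} Suppose that each iteration updates $\rho_1K$
rotations from a batch of $s$ images, and put
\begin{equation}\label{eq:nu}
 \nu=\frac1{\rho_1}\Big(1+\frac1{p^2s}\Big).
\end{equation}
\begin{itemize}
\item If $p^2K\gtrsim\log K$, then near the truth stochastic ReSync halves the
largest orientation error every $\widetilde O(\nu)$ iterations
(Theorem~\ref{thm:main}). This covers every variant, including BSGD on a single
pair of images. It is stable under small errors in the correct lines.
\item A new initialization reaches the region of convergence after reading
$O(Kp^{-2}\log K)$ common lines (Theorem~\ref{thm:init}). Together, the two
results replace $\varepsilon^{-4}$ by a nearly logarithmic bound for the
stationarity measure of \cite{ZGLWY} (Corollary~\ref{cor:total}).
\item If $p^2K$ is below a small multiple of $\log K$, the truth is not even
stationary. Also, near the truth, no step size $\mu\le p$ reduces the expected
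squared error by more than a fraction $O(1/\nu)$ in one iteration
(Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem formulation}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
For $w\in\R^3$, let $[w]$ be the matrix of $x\mapsto w\times x$, and let
$\sgn w=w/|w|$, with $\sgn0=0$. The letters $c,C$ denote positive absolute
constants, and $\widetilde O$ hides logarithmic factors. Throughout, $K\ge2$.

\textbf{LUD formulation.} The common line detected for images $i\ne j$ is a pair
$c_{ij},c_{ji}$ of vectors on the unit circle of the plane $e_3^\perp\subset\R^3$.
The problem is
\begin{equation}\label{eq:LUD}
 \min_{X\in\SO^K} f(X)=\sum_{i\ne j}|X_ic_{ij}-X_jc_{ji}|.
\end{equation}
A matrix $G\in\mathrm O(3)$ acts by $(G\cdot X)_i=GX_i\diag(1,1,\det G)$ and leaves
$f$ unchanged. This is the usual ambiguity of global rotation and handedness.
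We measure the error with respect to the true rotations $R=(R_1,\dots,R_K)$ by
\[
 \dist(X,R)=\min_{G\in\mathrm O(3)}\max_i\|X_i-(G\cdot R)_i\|.
\]

\textbf{Random model.} The rotations $R_i$ are independent and uniform on $\SO$.
Let $v_i=R_ie_3$, and let $u_{ij}=u_{ji}$ be a unit vector orthogonal to $v_i$ and
$v_j$. The \emph{reference lines} are unit vectors $\bar c_{ij}\in e_3^\perp$,
determined by $R$, with
\[
 |R_i\bar c_{ij}-u_{ij}|\le\sigma .
\]
They are exact if $\sigma=0$, while $\sigma>0$ allows, for example, angular
discretization. Independently of $R$ and of the other pairs, each unordered pair is
\emph{correct} with probability $p$, and then
$(c_{ij},c_{ji})=(\bar c_{ij},\bar c_{ji})$. Otherwise it is an \emph{outlier}, and
$c_{ij},c_{ji}$ are drawn independently and uniformly from the circle.

\section{Proposed algorithms}\label{sec:algo}

The complete method runs the initialization of Section~\ref{sec:init}, the
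warm-up of Section~\ref{sec:warm}, and then stochastic ReSync. The absolute
constants $M,\Lambda,c_0,c_1,C_0,C_1$ are fixed in the appendices.

\subsection{Initialization}\label{sec:init}

We apply the eigenvector method of \cite{SS} to a sparse sample, and split the
sample as in \cite{JNS}. A \emph{fresh batch of rate $q$} contains each unordered
pair that belongs to no earlier fresh batch independently with probability $q$.
Let $P_0=\diag(1,1,0)$, and let $\round(B)$ be a maximizer of
$\langle XP_0,B\rangle$ over $X\in\SO$. Put $q_0=C_1\log K/(p^2K)$.
\begin{enumerate}
\item Draw a fresh batch $\cB_1$ of rate $q_0$. Form the symmetric
$3K\times3K$ matrix $H$ with blocks $H_{ij}=c_{ij}c_{ji}^T/(q_0pK)$ for
$\{i,j\}\in\cB_1$, and zero blocks elsewhere. Let the columns of
$V\in\R^{3K\times3}$ be its three leading orthonormal eigenvectors. Set
$Y_i=\round(V_i^T)$, where $V_i$ is the $i$th $3\times3$ block of $V$.
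\item Draw a fresh batch $\cB_2$ of rate $q_0$. Set
$X_i=\round\big(\sum_{j:\{i,j\}\in\cB_2}Y_jc_{ji}c_{ij}^T\big)$.
\end{enumerate}

\subsection{Riemannian subgradient method}

Define
\[
 z_{ij}(X)=\sgn(X_ic_{ij}-X_jc_{ji}),\qquad
 g_{ij}(X)=(X_ic_{ij})\times z_{ij}(X),\qquad g_{ii}=0 .
\]
Then $|g_{ij}|\le1$, $z_{ji}=-z_{ij}$ and $g_{ji}=-g_{ij}$. The matrix
$z_{ij}c_{ij}^T$ is a Euclidean subgradient of the $(i,j)$ term of $f$ with
respect to $X_i$. Since $za^T-az^T=[a\times z]$, its projection onto the tangent
space at $X_i$ is $\frac12[g_{ij}]X_i$. We call the computation of one $g_{ij}$ an
\emph{evaluation}.

Let $\Qr$ be the orthogonal factor in the QR decomposition with positive diagonal.
This retraction satisfies the standard bounds \cite[Appendix B]{BAC}
\begin{equation}\label{eq:retr}
 \|\Qr(X+[w]X)-X\|\le b|w|,\qquad \|\Qr(X+[w]X)-X-[w]X\|\le b|w|^2
\end{equation}
for all $X\in\SO$ and $w\in\R^3$, where $b$ is an absolute constant.

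\subsection{Stochastic ReSync algorithms}

An iteration of stochastic ReSync \cite[Algorithm 2]{ZGLWY} draws uniformly random
sets $\cD,\cS\subseteq\{1,\dots,K\}$ of sizes $\rho_1K\ge1$ and $s=\rho_2K\ge1$,
independently of the past. It sets
\begin{equation}\label{eq:update}
 X_i^{t+1}=\Qr\Big(X_i^t-\frac{\mu_t}2\Big[\sum_{j\in\cS}g_{ij}(X^t)\Big]X_i^t\Big)
 \qquad(i\in\cD)
\end{equation}
and keeps the other rotations. We allow two sampling rules. In the first, $\cD$ and
$\cS$ are independent; this includes SGD ($\rho_1=1$), BCD ($\rho_2=1$) and full
ReSync. In the second, $\cD=\cS$ and $s\ge2$; this is BSGD. For $j\ne i$ let
$\rho'=\Pr(j\in\cS\mid i\in\cD)$. It equals $s/K$ or $(s-1)/(K-1)$, respectively,
so $s/2\le\rho'K\le s$.

We leave this iteration unchanged. Given an initial error bound $\delta$ and an
epoch length $N$, we use the step sizes
\begin{equation}\label{eq:steps}
 \mu_t=\frac{2\Lambda\,2^{-k}\delta}{N\rho_1\rho'pK}
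 \qquad\text{for } kN\le t<(k+1)N .
\end{equation}

\subsection{Trimmed warm-up for low detection rates}\label{sec:warm}

Away from the truth, outliers tend to cluster the viewing directions \cite{WSW}.
Our analysis of \eqref{eq:update} therefore requires an initial error of at most
$c_0p$, whereas Section~\ref{sec:init} guarantees only a small constant $c_1$.
We bridge this gap by subtracting the subgradients of artificial outliers, which
cancels the bias. To save samples we also discard residuals above a shrinking
threshold, a device used for translation synchronization in \cite{HLBH}.

Let $g^\tau_{ij}=g_{ij}\mathbf 1\{|X_ic_{ij}-X_jc_{ji}|\le\tau\}$. Let
$\tilde g^\tau_{ij}$ be the same expression with $c_{ij},c_{ji}$ replaced by newly
drawn independent uniform points of the circle. For $k=0,1,\dots$, as long as
$\delta_k=2^{-k}c_1>c_0p$, put $\tau=5M\delta_k$ and $q=(p+\tau)/(p^2K)$, and repeat
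the following step $N_0=\lceil C_1\log K\rceil$ times. Draw a fresh batch $\cB$ of
rate $q$, and update all images simultaneously by
\begin{equation}\label{eq:warm}
 d_i=\frac1{qpK}\sum_{j:\{i,j\}\in\cB}\big(g^\tau_{ij}(X)-\tilde g^\tau_{ij}(X)\big),
 \qquad X_i\leftarrow\Qr\Big(X_i-\frac{\Lambda\delta_k}{N_0}[d_i]X_i\Big).
\end{equation}

\section{Convergence analysis}\label{sec:conv}

A point is \emph{stationary} if some Euclidean subgradient of $f$ there has zero
tangent component. As in \cite{LCDQZS,ZGLWY}, we quantify stationarity by
\[
 \Theta(X)=\lambda^{-1}\|P_{\lambda f}(X)-X\|_F,\qquad
 P_{\lambda f}(X)\in\operatorname*{arg\,min}_{Y\in\SO^K}
 \Big\{f(Y)+\frac1{2\lambda}\|Y-X\|_F^2\Big\},
\]
where the proximal problem is taken over the feasible set of \eqref{eq:LUD}.
Theorem 1 of \cite{ZGLWY} states that $\E\,\Theta^2=O(T^{-1/2})$ at a random iterate
among the first $T$. In the model of Section~\ref{sec:model}, we obtain geometric
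decay of both $\Theta$ and the true error.

\begin{theorem}\label{thm:main}
Suppose that $p^2K\ge C_0\log K$. With probability at least $1-1/K$, the data have
the following properties.
\begin{enumerate}
\item[(a)] Take either sampling rule, any $\rho_1$ and $s$, any $0<\delta\le c_0p$,
and any $X^0$ with $\dist(X^0,R)\le\delta$. Let $\alpha\in(0,1)$, and let the
positive integers $n,N$ satisfy $\sigma\le c_02^{-n}\delta$ and
$N\ge C_0\nu\log(Kn/\alpha)$, with $\nu$ as in \eqref{eq:nu}. Then, with
probability at least $1-\alpha$ over the sampling, the iterates
\eqref{eq:update}--\eqref{eq:steps} satisfy
\[
 \dist(X^{kN},R)\le2^{-k}\delta\qquad(k=0,\dots,n).
\]
\item[(b)] If $\sigma=0$, then $R$ is stationary, and
$\Theta(X)\le\lambda^{-1}\sqrt{6K}\,\dist(X,R)$ for all $X\in\SO^K$ and
$0<\lambda\le1/(8K)$.
\end{enumerate}
\end{theorem}

The point $X^0$ may depend on the data, so it can be supplied by the next theorem.

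\begin{theorem}\label{thm:init}
Suppose that $p^2K\ge C_0\log K$ and $\sigma\le c_0^2p$. With probability at least
$1-1/K$, Sections~\ref{sec:init} and~\ref{sec:warm} produce $X^0$ with
$\dist(X^0,R)\le c_0p$, using $O(Kp^{-2}\log K)$ common lines and
$O(Kp^{-2}\log^2K)$ arithmetic operations.
\end{theorem}

\begin{corollary}\label{cor:total}
Let $p^2K\ge C_0\log K$, $\sigma=0$, $\lambda=1/(8K)$ and $\varepsilon\in(0,1)$.
Put $n=\lceil\log_2(20K^{3/2}/\varepsilon)\rceil$. With probability at least
$1-3/K$, the last iterate of the complete method satisfies
$\Theta(X)\le\varepsilon$ and $\dist(X,R)\le\varepsilon$ after
\[
 O\big(\nu\,n\log(Kn)\big)\ \text{iterations of \eqref{eq:update}}
 \quad\text{and}\quad
 O\big(K(s+p^{-2})\,n\log(Kn)\big)\ \text{evaluations in total.}
\]
\end{corollary}

This follows by taking $\delta=c_0p$ and $\alpha=1/K$, because an iteration costs
at most $\rho_1Ks$ evaluations. For $s=O(p^{-2})$ the total work is
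$\widetilde O(K/p^2)$. If instead $0<\sigma\le c_0^2p$, stopping at the largest
$n\ge0$ with $\sigma\le c_02^{-n}\delta$ gives $\dist(X,R)\le2\sigma/c_0$.

To state the lower bounds, let
\[
 \mathcal E(X)=K^{-2}\sum_{i,k}\|X_iR_i^T-X_kR_k^T\|_F^2 .
\]
This quantity lies between $\mathrm{MSE}$ and $2\,\mathrm{MSE}$, where
$\mathrm{MSE}=\min_{G\in\SO}K^{-1}\sum_i\|X_i-GR_i\|_F^2$ is the error reported
in \cite{ZGLWY}.

\begin{theorem}\label{thm:lower}
Let $\sigma=0$.
\begin{enumerate}
\item[(a)] If $p^2K\le(\log K)/400$, then with probability tending to one as
$K\to\infty$, the truth $R$ is not a stationary point of \eqref{eq:LUD}.
\item[(b)] If $p^2K\ge C_0\log K$, then with probability at least $1-2/K$ the data
have the following property. For either sampling rule, all $\rho_1$ and $s$, every
$X$ with $\max_i\|X_i-R_i\|\le2Mc_0p$, and every step size $0\le\mu\le p$, the
result $X^+$ of one iteration \eqref{eq:update} satisfies
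\[
 \E\,\mathcal E(X^+)\ge(1-C/\nu)\,\mathcal E(X).
\]
\end{enumerate}
\end{theorem}

The step sizes \eqref{eq:steps} lie in the range allowed in (b). Thus $1/\nu$ is the
local rate per iteration: it is attained up to a logarithm, and cannot be exceeded
in the one-step mean-square sense by more than a constant factor. For a filter
ratio $\rho$, the cost of halving the error is as follows, up to logarithms.
\begin{center}
\begin{tabular}{lccc}
\toprule
Method & $(\rho_1,\rho_2)$ & Iterations & Evaluations\\
\midrule
ReSync & $(1,1)$ & $1$ & $K^2$\\
BCD & $(\rho,1)$ & $1/\rho$ & $K^2$\\
SGD & $(1,\rho)$ & $1+1/(\rho p^2K)$ & $\rho K^2+K/p^2$\\
BSGD & $(\rho,\rho)$ & $1/\rho+1/(\rho^2p^2K)$ & $\rho K^2+K/p^2$\\
\bottomrule
\end{tabular}
\end{center}
In this sense BSGD gains a factor $\min\{1/\rho,\,p^2K\}$ over BCD and full ReSync,
and does the same order of work as SGD. Theorems~\ref{thm:main}, \ref{thm:init}
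and~\ref{thm:lower} are proved in Appendices~\ref{app:main}, \ref{app:init}
and~\ref{app:lower}.

\section{Conclusion and Limitations}

In the standard random model, suitably initialized stochastic ReSync recovers all
orientations at a linear rate. It does so down to the smallest order of $p$ at
which the truth is stationary for LUD. For fixed $p$ and small batches, its total
work is nearly linear in the number of images.

The improvement relies on the model. The bound of \cite{ZGLWY} is stated for
arbitrary data and starting points, and we do not improve it in that generality. Our
proofs use uniform orientations and independent uniform outliers, and the
parameters use the value of $p$. The constants are far too large to serve as
practical settings, and we report no experiments. Theorem~\ref{thm:lower}
concerns LUD and the iteration \eqref{eq:update}, not all possible estimators.

\appendix

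\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first prove contraction for a linearized iteration. We then transfer it to a
general stochastic oracle, and finally verify the hypotheses in the random model.
Put
\[
 M=2^{17},\quad \gamma=\frac1{160M^3},\quad \Lambda=\frac{\log(64M^2)}\gamma,\quad
 r_{\min}=\frac1{64M^2},\quad \zeta=\frac{r_{\min}}{1280M}.
\]
The remaining constants are chosen in this order: $c_*,C_*$ in
Proposition~\ref{prop:epoch}; $c_1=c_*/(10M)$; a sufficiently small
$\eta\le c_1$; $c_0=\eta/(40M)$; a sufficiently large $C_1$; and a sufficiently
large $C_0$. The assumption $p^2K\ge C_0\log K$ makes $K$ as large as we need.

We use two standard inequalities. A sum of $s$ numbers in $[-1,1]$, independent or
sampled without replacement, deviates from its mean by at least $x$ with
probability at most $2e^{-x^2/(2s)}$ (Hoeffding \cite{Hoe}). For independent
centered symmetric $m\times m$ matrices with $\|Z_k\|\le a$ and
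$\|\sum_k\E Z_k^2\|\le v$, we have
$\Pr(\|\sum_kZ_k\|\ge x)\le2m\,e^{-x^2/(2v+2ax/3)}$ (Bernstein \cite{Tro}).

\subsection{Contraction of the linearized iteration}

Let $\Pi_{ij}=I-u_{ij}u_{ij}^T$. Call a symmetric nonnegative $K\times K$ matrix $A$
with zero diagonal \emph{regular} if
\begin{itemize}
\item[(R1)] $\sum_jA_{ij}\le2$ and $\sum_jA_{ij}\Pi_{ij}\succeq I/4$ for all $i$;
\item[(R2)] $(A^2)_{ik}\le2/K$ for $i\ne k$, and $(A^2)_{ii}\le1/M$;
\item[(R3)] $\sum_{i<j}A_{ij}|(x_i-x_j)\times u_{ij}|^2\ge\frac1{20}\sum_i|x_i|^2$
for all $x_1,\dots,x_K\in\R^3$ with $\sum_ix_i=0$.
\end{itemize}
The left side of (R3) is the quadratic form of the symmetric operator
$(\cL_Ax)_i=\sum_jA_{ij}\Pi_{ij}(x_i-x_j)$.

The idea of controlling the average and the largest error together comes from
\cite{LLS}. We add an intermediate quantity, the average over the neighbors of an
image, and obtain a contraction independent of $K$ and $p$.

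\begin{lemma}\label{lem:linear}
Let $A$ be regular and $h=\Lambda/N\le\zeta$. Suppose that $\sum_ix_i^0=0$,
$\frac1K\sum_i|x_i^0|^2\le1$ and $\max_i|x_i^0|\le2$. Let $T\le N$, and for $t<T$ let
\[
 x_i^{t+1}=x_i^t-h\sum_jA_{ij}\,u_{ij}\times z_{ij}^t,
\]
where $z^t_{ji}=-z^t_{ij}$, $|z^t_{ij}|\le1$ and
\begin{equation}\label{eq:approx}
 \langle z_{ij}^t,(x_i^t-x_j^t)\times u_{ij}\rangle
 \ge|(x_i^t-x_j^t)\times u_{ij}|-\zeta .
\end{equation}
Then $\max_i|x_i^t|\le M$ for all $t\le T$. If $T=N$, then $\max_i|x_i^N|\le1/8$.
\end{lemma}

\begin{proof}
Antisymmetry gives $\sum_ix_i^t=0$ for all $t$. Let $r_t=(1-\gamma h)^{t/2}$.
Then $r_{\min}\le r_t\le1$ for $t\le N$, and $r_N\le1/(8M)$. It suffices to prove
by induction that, for all $i$,
\begin{equation}\label{eq:three}
 \frac1K\sum_k|x_k^t|^2\le r_t^2,\qquad
 \sum_jA_{ij}|x_j^t|^2\le64Mr_t^2,\qquad |x_i^t|^2\le M^2r_t^2 .
\end{equation}
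This holds at $t=0$. Assume it at time $t$, and drop the index $t$.

Each inequality in \eqref{eq:three} has the form
$\Phi=\sum_k\pi_k|x_k|^2\le\beta r^2$, with $\pi_k\ge0$, $\sum_k\pi_k\le2$ and
$1\le\beta\le M^2$. Each $x_k$ moves by at most $2h$. If $\Phi\le\beta r^2/2$, the
next value $\Phi^+$ therefore satisfies
$\sqrt{\Phi^+}\le\sqrt\Phi+3h\le0.8\sqrt\beta\,r$, which suffices.

Suppose that $\Phi>\beta r^2/2$. Put
$\varphi_i=\sum_jA_{ij}\langle z_{ij},x_i\times u_{ij}\rangle$. Expanding squares gives
\begin{equation}\label{eq:expand}
 \Phi^+\le\Phi-2h\sum_k\pi_k\varphi_k+8h^2 .
\end{equation}
By \eqref{eq:approx},
$\langle z_{ij},x_i\times u_{ij}\rangle\ge|x_i\times u_{ij}|-2|x_j|-\zeta$.
For a unit vector $w$ we have $|w\times u_{ij}|\ge w^T\Pi_{ij}w$. Hence (R1) gives
\begin{equation}\label{eq:local}
 \varphi_i\ge\tfrac14|x_i|-2\sum_jA_{ij}|x_j|-2\zeta .
\end{equation}
We bound $\sum_k\pi_k\varphi_k$ in each of the three cases.

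\emph{Global average.} Since $|x_i-x_j|\le2Mr$, \eqref{eq:approx} and (R3) give
\[
 \frac1K\sum_k\varphi_k
 \ge\frac1K\sum_{i<j}A_{ij}|(x_i-x_j)\times u_{ij}|-\zeta
 \ge\frac{\Phi}{40Mr}-\zeta\ge\frac r{80M}-\zeta .
\]

\emph{Neighborhood average.} Here $\sum_jA_{ij}|x_j|\ge\Phi/(Mr)\ge32r$. By (R2)
and \eqref{eq:three}, $\sum_k(A^2)_{ik}|x_k|\le2r+r$. Summing \eqref{eq:local}
gives $\sum_jA_{ij}\varphi_j\ge8r-6r-4\zeta$.

\emph{Single image.} Here $|x_i|\ge Mr/2$. By Cauchy--Schwarz,
$\sum_jA_{ij}|x_j|\le\sqrt{128M}\,r=2^{12}r$. Thus
$\varphi_i\ge2^{14}r-2^{13}r-2\zeta$.

In all cases $\sum_k\pi_k\varphi_k\ge r/(160M)$. Also $8h\le r/(160M)$. So
\eqref{eq:expand} yields $\Phi^+\le\beta r^2-hr/(160M)\le(1-\gamma h)\beta r^2$.
\end{proof}

\subsection{One epoch with a stochastic subgradient oracle}

Let $\bar z_{ij}$ and $\bar g_{ij}$ denote $z_{ij}$ and $g_{ij}$ computed from the
reference lines. In this subsection $R$ and $A$ are fixed, and $\E_t$ is the
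expectation conditional on the history up to $X^t$. The proof follows an auxiliary
sequence, as in perturbed iterate analysis \cite{MPPRRJ}.

\begin{proposition}\label{prop:epoch}
There are absolute constants $c_*\in(0,1/4)$ and $C_*\ge1$ with the following
property. Let $A$ be regular, $0<\delta\le c_*$, $\sigma\le c_*\delta$,
$\kappa,L\ge1$ and $N\ge C_*\kappa L$. Let $\dist(X^0,R)\le\delta$ and
\[
 X_i^{t+1}=\Qr\Big(X_i^t-\frac{\Lambda\delta}N[d_i^t]X_i^t\Big)
\]
for integrable random vectors $d_i^t$. Consider the conditions
\begin{equation}\label{eq:oracle}
 \Big|\E_td_i^t-\sum_jA_{ij}\bar g_{ij}(X^t)\Big|\le c_*,\qquad
 \E_t\big[|d_i^t|^2e^{|d_i^t|/\kappa}\big]\le\kappa\qquad\text{for all }i .
\end{equation}
With probability at least $1-18Ke^{-L}$ the following implication holds: if
\eqref{eq:oracle} is satisfied at every $t<N$ with $\dist(X^t,R)\le2M\delta$, then
$\dist(X^N,R)\le\delta/2$.
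\end{proposition}

\begin{proof}
The hypotheses are unchanged if $(R,u_{ij})$ is replaced by
$(G\cdot R,Gu_{ij})$. We may thus assume that $Q_i^t=X_i^tR_i^T$ satisfies
$\|Q_i^0-I\|\le\delta$ for all $i$. Put $h=\Lambda/N$ and
$\Delta_i^t=Q_i^{t+1}-Q_i^t$. For large $C_*$ we have $h\le\zeta$.

\emph{Step 1: the noise.} Let $Z_t$ be a fixed entry of $\Delta_i^t/(bh\delta)$,
multiplied by the indicator that \eqref{eq:oracle} holds at time $t$. This
indicator is determined by the history, and $|Z_t|\le|d_i^t|$ by \eqref{eq:retr}.
Since $e^x\le1+x+x^2e^{|x|}$,
\[
 \E_te^{\omega(Z_t-\E_tZ_t)}\le e^{\omega^2\kappa}\qquad(|\omega|\le1/\kappa).
\]
Take $\omega=\pm\sqrt{L/(\kappa N)}$ and apply the maximal inequality for
nonnegative supermartingales. Except with probability $2e^{-L}$, all partial sums
of $Z_t-\E_tZ_t$ up to time $N$ are at most $2\sqrt{\kappa NL}\le2N/\sqrt{C_*}$ in
absolute value. We work on the event that this holds for all $9K$ entries, and
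assume the premise of the implication.

\emph{Step 2: the auxiliary sequence.} Define
\[
 \delta[y_i^0]=\tfrac12\big(Q_i^0-(Q_i^0)^T\big),\qquad
 y_i^{t+1}=y_i^t-h\sum_jA_{ij}\,u_{ij}\times\bar z_{ij}(X^t).
\]
Then $|y_i^0|\le1$. Let $\bar y=\frac1K\sum_iy_i^0$ and $x_i^t=y_i^t-\bar y$. The
vectors $x_i^0$ satisfy the initial conditions of Lemma~\ref{lem:linear}. We claim
that
\begin{equation}\label{eq:track}
 E_i^t:=Q_i^t-I-\delta[y_i^t]\quad\text{satisfies}\quad
 \|E_i^t\|\le\zeta\delta/8\quad\text{for all $i$ and $t\le N$}.
\end{equation}
Every rotation $Q$ obeys
\begin{equation}\label{eq:sym}
 \tfrac12(Q+Q^T)-I=-\tfrac12(Q-I)^T(Q-I).
\end{equation}
Hence $\|E_i^0\|\le\delta^2/2$, and the claim holds at $t=0$ if $c_*\le\zeta/8$.

Assume the claim up to time $t<N$. For $\ell\le t$,
\[
 \big|X_i^\ell\bar c_{ij}-X_j^\ell\bar c_{ji}
 -\delta(x_i^\ell-x_j^\ell)\times u_{ij}\big|
 \le\zeta\delta/4+2\sigma\le\zeta\delta/2 .
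\]
So $\bar z_{ij}(X^\ell)$ satisfies \eqref{eq:approx}. Lemma~\ref{lem:linear} gives
$\|Q_i^\ell-I\|\le(M+2)\delta\le2M\delta$, and therefore \eqref{eq:oracle} holds at
all times $\ell\le t$. At these times $|\E_\ell d_i^\ell|\le3$ and
$|\bar g_{ij}-u_{ij}\times\bar z_{ij}|\le2M\delta+\sigma$. By \eqref{eq:retr},
\[
 \big\|\E_\ell\Delta_i^\ell-\delta[y_i^{\ell+1}-y_i^\ell]\big\|
 \le h\delta\big(c_*+2(2M\delta+\sigma)+6M\delta\big)+bh^2\delta^2\kappa .
\]
Sum over $\ell\le t$ and add the noise bound of Step 1. This gives
\[
 \frac{\|E_i^{t+1}\|}\delta\le\frac{c_*}2+\Lambda(10M+3)c_*
 +\frac{b\Lambda^2}{C_*}+\frac{6b\Lambda}{\sqrt{C_*}} .
\]
The right side is at most $\zeta/8$ for small $c_*$ and large $C_*$. This proves
\eqref{eq:track}.

\emph{Step 3: realignment.} Lemma~\ref{lem:linear} now gives $|x_i^N|\le1/8$. The
rotation $G=\exp(\delta[\bar y])$ is within $\delta^2$ of $I+\delta[\bar y]$. Hence
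$\|Q_i^N-G\|\le\delta/8+\zeta\delta/8+\delta^2\le\delta/2$ for all $i$.
\end{proof}

\subsection{Properties of the random data}

Let $P_i=I-v_iv_i^T$ and $u_{ii}=0$. Let $U$ be the $3K\times3K$ matrix with blocks
$u_{ij}u_{ij}^T/K$, and let $F\in\R^{3K\times3}$ have blocks $\sqrt{3/(2K)}\,P_i$.
The limiting spectrum of $U$ is known \cite{SS,HS}. We need only the following
weaker fact, which we prove directly.

\begin{lemma}\label{lem:spectrum}
For large $K$, with probability at least $1-K^{-2}$,
\[
 \max_i\Big\|\frac1K\sum_ju_{ij}u_{ij}^T-\frac12P_i\Big\|\le\eta,\qquad
 \|F^TF-I\|\le\eta,\qquad \Big\|U-\frac12FF^T\Big\|\le\frac25 .
\]
\end{lemma}

\begin{proof}
Given $v_i$, the matrices $u_{ij}u_{ij}^T$, $j\ne i$, are independent with mean
$P_i/2$. Also $\E P_i=\frac23I$. Hoeffding's inequality gives the first two bounds.

Let $\Xi=U-\frac12FF^T$. Its off-diagonal blocks are $k(v_i,v_j)/K$, where
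$k(v_i,v_j)=u_{ij}u_{ij}^T-\frac34P_iP_j$. Let $\mathcal K$ be the self-adjoint
integral operator with kernel $k$ on $L^2(S^2;\R^3)$, for the uniform probability
measure. Its squared Hilbert--Schmidt norm is
\[
 \E\|k(v_1,v_2)\|_F^2=1-\tfrac32+\tfrac9{16}\E\tr(P_1P_2)=\tfrac14 .
\]
The operator commutes with the action $\phi(v)\mapsto G\phi(G^Tv)$ of $\SO$, and its
range consists of tangent vector fields. A continuous real representation of $\SO$
of dimension at most two is trivial, and the only invariant tangent field on $S^2$
is zero. So every nonzero eigenvalue has multiplicity at least three. It follows
that $\|\mathcal K\|^2\le1/12$ and $\tr\mathcal K^4\le1/48$.

Expanding the trace over index quadruples gives
$\E\tr\Xi^4=\tr\mathcal K^4+O(1/K)$. Changing one $v_i$ changes $\tr\Xi^4$ by
$O(1/K)$. Since $1/48<(2/5)^4$, the bounded differences inequality shows that
$\|\Xi\|^4\le\tr\Xi^4\le(2/5)^4$ with probability at least $1-e^{-cK}$.
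\end{proof}

For $i\ne j$ put $A^0_{ij}=1/K$ and
$A_{ij}=\mathbf 1\{\{i,j\}\text{ is correct}\}/(pK)$; both matrices have zero
diagonal. Let $\mathcal O_i$ be the set of $j$ such that $\{i,j\}$ is an outlier.

\begin{lemma}\label{lem:data}
On the event of Lemma~\ref{lem:spectrum}, $A^0$ is regular. If $p^2K\ge C_0\log K$,
then with probability at least $1-1/K$ the matrix $A$ is regular and
\begin{equation}\label{eq:outliers}
 \Big|\sum_{j\in\mathcal O_i}g_{ij}(R)\Big|
 +\sum_{j\in\mathcal O_i}|g_{ij}(X)-g_{ij}(R)|\le\eta pK
\end{equation}
for all $i$ and all $X$ with $\max_k\|X_k-R_k\|\le2Mc_0p$.
\end{lemma}

\begin{proof}
Fix $R$ as in Lemma~\ref{lem:spectrum}. Then
$\sum_jA^0_{ij}\Pi_{ij}\succeq(\frac12-\eta-\frac1K)I$ and $U\succeq-\frac25I$. If
$\sum_ix_i=0$, then
\[
 x^T\cL_{A^0}x=\sum_ix_i^T\Big(I-\frac1K\sum_ju_{ij}u_{ij}^T\Big)x_i+x^TUx
 \ge\Big(\frac1{10}-\eta\Big)\sum_i|x_i|^2 .
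\]
The other conditions for $A^0$ are immediate.

We have $\cL_A-\cL_{A^0}=\sum_{i<j}(A_{ij}-1/K)\cL^{ij}$, where $\cL^{ij}$ has
quadratic form $|\Pi_{ij}(x_i-x_j)|^2$. Here $(\cL^{ij})^2=2\cL^{ij}$ and
$\sum_{i<j}\cL^{ij}\preceq KI$. Bernstein's inequality with $a=v=2/(pK)$ gives
$\|\cL_A-\cL_{A^0}\|\le\eta$. This implies (R3) and, by taking diagonal blocks, the
second part of (R1). By Chernoff's bound, every image has at most $2pK$ correct
neighbors, and every two images have at most $2p^2K$ common correct neighbors. This
gives the rest of (R1) and (R2). The total failure probability so far is
$O(K^{-2})$.

For \eqref{eq:outliers} we no longer fix all of $R$. Fix $i$, and condition on
$R_i$, $\mathcal O_i$ and the vectors $a_j=R_ic_{ij}$, $j\in\mathcal O_i$. The
vectors $b_j=R_jc_{ji}$, $j\in\mathcal O_i$, are then independent and uniform on
$S^2$. So $g_{ij}(R)=-a_j\times b_j/|a_j-b_j|$ has mean zero. The distance
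$|a_j-b_j|$ has density $x/2$ on $[0,2]$, and hence $\E|a_j-b_j|^{-1}=1$.

Put $r=2Mc_0p=\eta p/20$. Since $|\sgn x-\sgn y|\le2|x-y|/|y|$, every $X$ in the
statement satisfies
\[
 |g_{ij}(X)-g_{ij}(R)|\le r+\min\{2,\,4r/|a_j-b_j|\}.
\]
The right sides do not depend on $X$. They are independent and bounded, with mean
at most $5r$. By Hoeffding's inequality, except with probability $K^{-3}$, the left
side of \eqref{eq:outliers} is at most $5rK+C\sqrt{K\log K}\le\eta pK$ for all such
$X$. A union bound over $i$ finishes the proof.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix data satisfying Lemma~\ref{lem:data}.

(a) In epoch $k$, the update has the form of Proposition~\ref{prop:epoch}, with
radius $2^{-k}\delta$ and
\[
 d_i^t=\frac{\mathbf 1\{i\in\cD\}}{\rho_1}W_i,\qquad
 W_i=\frac1{\rho'pK}\sum_{j\in\cS}g_{ij}(X^t).
\]
Suppose that $\dist(X^t,R)\le2Mc_0p$. Under either sampling rule,
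\[
 \E_td_i^t=\E_t[W_i\mid i\in\cD]
 =\sum_jA_{ij}\bar g_{ij}(X^t)+\frac1{pK}\sum_{j\in\mathcal O_i}g_{ij}(X^t).
\]
Since $g_{ij}(G\cdot X)=(\det G)\,Gg_{ij}(X)$, we can apply \eqref{eq:outliers}
after aligning $X^t$ with $R$. The last term thus has norm at most $\eta\le c_*$.
This is the first condition in \eqref{eq:oracle}.

Given $i\in\cD$, the sum defining $W_i$ is a sample without replacement of size $s$
or $s-1$, and $W_i$ has mean of norm at most $3$. Each coordinate of $W_i$ deviates
from its mean by $x$ with probability at most $2e^{-x^2p^2s/8}$. With
$\theta=(1+1/(p^2s))^{1/2}$, integration of this tail gives
\[
 \E_t\big[|W_i|^2e^{|W_i|/\theta}\mid i\in\cD\big]\le C\theta^2
\]
for some $C\ge1$. As $\theta\le\theta^2$, the second condition in
\eqref{eq:oracle} holds with $\kappa=C\theta^2/\rho_1=C\nu$. Apply
Proposition~\ref{prop:epoch} to the $n$ epochs in turn, with $L=\log(18Kn/\alpha)$.

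(b) Let $T_i=(pK)^{-1}\sum_{j\in\mathcal O_i}g_{ij}(R)$. Then $|T_i|\le\eta$ and
$\sum_iT_i=0$. By (R3) there is $\phi$ with $\cL_A\phi=-T$ and
$\frac1K\sum_i|\phi_i|\le20\eta$. By (R1),
$|\phi_i|\le4\eta+4\sum_jA_{ij}|\phi_j|$. Using this twice and then (R2), we get
\[
 |\phi_i|\le36\eta+16\big(40\eta+\max_k|\phi_k|/M\big).
\]
Hence $\max_i|\phi_i|\le700\eta\le1/2$.

On correct pairs the residual at $R$ vanishes. There we choose
$z_{ij}=(\phi_i-\phi_j)\times u_{ij}$, which is antisymmetric in $i,j$ and has norm
at most one. On outliers we keep $z_{ij}(R)$. The blocks
$\Gamma_i=2\sum_{j\ne i}z_{ij}c_{ij}^T$ form a Euclidean subgradient of the convex
function $f$ at $R$. Moreover,
\[
 \sum_{j\ne i}(R_ic_{ij})\times z_{ij}=pK\big((\cL_A\phi)_i+T_i\big)=0 .
\]
So every $\Gamma_iR_i^T$ is symmetric, and $R$ is stationary.

Since $\|\Gamma_iR_i^T\|\le2K$, the subgradient inequality and \eqref{eq:sym} give
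$f(Y)\ge f(R)-K\|Y-R\|_F^2$ for all $Y\in\SO^K$. By invariance the same holds with
any $G\cdot R$ in place of $R$. We may therefore assume that
$D=\|X-R\|_F\le\sqrt{2K}\dist(X,R)$; here we use that
$\|Q-I\|_F^2=2\|Q-I\|^2$ on $\SO$. Let $Y=P_{\lambda f}(X)$. Comparing the proximal
objective at $Y$ and at $R$ gives
\[
 \|Y-X\|_F^2\le D^2+2\lambda K\|Y-R\|_F^2\le D^2+\tfrac12\big(\|Y-X\|_F^2+D^2\big).
\]
Thus $\|Y-X\|_F\le\sqrt3\,D$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm:init}}\label{app:init}

Condition on $R$ satisfying Lemma~\ref{lem:spectrum}, and note that
$\sigma\le\eta$. Given the earlier batches and their data, the data of the unused
pairs are independent and have their original law. Each probabilistic estimate
below fails with probability $O(K^{-2})$. The constants in $O(\eta)$ do not depend
on $\eta$, $C_1$ or $C_0$.

\subsection{Number of common lines}

The warm-up has $O(\log(2/p))$ epochs, and its thresholds sum to at most
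$10Mc_1\le1$. The rates of all batches thus sum to at most
\[
 2q_0+\frac{N_0\big(O(p\log(2/p))+1\big)}{p^2K}\le\frac{CC_1\log K}{p^2K}.
\]
Different pairs are selected independently. By Chernoff's bound, every image
belongs to at most $2CC_1p^{-2}\log K$ used pairs. For large $C_0$ it follows that
\begin{equation}\label{eq:used}
 \text{every image belongs to at most $\eta K$ used pairs at all times.}
\end{equation}

\subsection{The eigenvector step and its refinement}

For $Q\in\SO$ and $\beta>0$ we have
\begin{equation}\label{eq:round}
 \|\round(B)-Q\|\le\|(\round(B)-Q)P_0\|_F\le2\|\beta B-QP_0\|_F .
\end{equation}
Indeed, a difference $D$ of two rotations has $\|D\|_F^2=2\|D\|^2$, and its third
column contributes at most $\|D\|^2$. The second inequality holds because
$\round(B)$ minimizes $\|XP_0-\beta B\|_F$.

Let $\mathbf R=\diag(R_1,\dots,R_K)$, $H'=\mathbf RH\mathbf R^T$ and
$V'=\mathbf RV$. Outliers have $\E c_{ij}c_{ji}^T=0$, so $\|\E H'-U\|\le2\sigma$.
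Bernstein's inequality with $a=2/(C_1\log K)$ and $v=1/(C_1\log K)$ gives
$\|H'-U\|\le3\eta$. By Lemma~\ref{lem:spectrum} and Weyl's inequality, all but the
three largest eigenvalues of $H'$ have modulus at most $\frac25+3\eta$.

Since $P_ju_{ij}=u_{ij}$, the first bound of Lemma~\ref{lem:spectrum} gives
$\|UF-F/2\|=O(\eta)$. Hence $\|H'F-F/2\|=O(\eta)$. On the orthogonal complement of
the columns of $V'$, the matrix $H'-I/2$ has an inverse of norm $O(1)$. Therefore
$\|F-V'V'^TF\|=O(\eta)$. Together with $F^TF=I+O(\eta)$, this shows that $V'^TF$ is
within $O(\eta)$ of some $G\in\mathrm O(3)$. It follows that
$\|V'-FG^T\|_F=O(\eta)$, and that the three largest eigenvalues are
$\frac12+O(\eta)$. As $GP_iR_i=(G\cdot R)_iP_0$, inequality \eqref{eq:round} with
$\beta=\sqrt{2K/3}$ yields
\begin{equation}\label{eq:average}
 \frac1K\sum_i\|Y_i-(G\cdot R)_i\|^2=O(\eta^2).
\end{equation}

For \eqref{eq:average} it suffices to compute the leading eigenspace to accuracy
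$\eta$. The three leading eigenvalues exceed all others in modulus by a constant
factor. Subspace iteration from a Gaussian start therefore needs $O(\log K)$
multiplications by $H$. These cost $O(Kp^{-2}\log^2K)$ operations, a bound that also
covers all other steps.

Now condition on the first step, and let
$B_i=(q_0pK)^{-1}\sum_{j:\{i,j\}\in\cB_2}Y_jc_{ji}c_{ij}^T$. By \eqref{eq:used}
for $\cB_1$, \eqref{eq:average} and Lemma~\ref{lem:spectrum},
\[
 \E B_i=\frac1K\sum_{j\ne i:\,\{i,j\}\notin\cB_1}Y_j\bar c_{ji}\bar c_{ij}^T
 =\frac1K\sum_jGu_{ij}u_{ij}^TR_i+O(\eta)=\tfrac12(G\cdot R)_iP_0+O(\eta).
\]
Bernstein's inequality, applied entrywise with the same $a$ and $v$, gives
$\|B_i-\E B_i\|_F\le\eta$ for all $i$. By \eqref{eq:round}, the output of
Section~\ref{sec:init} has $\dist(X,R)=O(\eta)$. This is at most $c_1$ by the choice
of $\eta$.

\subsection{The warm-up}

We verify \eqref{eq:oracle} for the directions \eqref{eq:warm} and the regular
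matrix $A^0$. In every epoch, $\delta_k\le c_*$ and
$\sigma\le c_0\delta_k\le c_*\delta_k$. Suppose that $\dist(X,R)\le2M\delta_k$ and
that \eqref{eq:used} has held so far.

Every reference residual is at most $4M\delta_k+2\sigma\le\tau$, so no correct pair
is trimmed. A uniform point of a great circle lies within $\tau$ of a given unit
vector with probability at most $\tau$. So an outlier, real or artificial, survives
trimming with probability at most $\tau$. In particular,
$m_{ij}=\E_t\tilde g_{ij}^\tau$ has norm at most $\tau$. For an unused pair,
\[
 \E_t\big(g_{ij}^\tau-\tilde g_{ij}^\tau\big)
 =p\,\bar g_{ij}+(1-p)m_{ij}-m_{ij}=p(\bar g_{ij}-m_{ij}).
\]
Consequently $|\E_td_i-\sum_jA^0_{ij}\bar g_{ij}|\le\eta+\tau\le c_*$.

Conditionally on the history, $d_i$ is a sum of independent vectors of norm at
most $2/(qpK)\le2$. Their second moments sum to at most
\[
 \frac{qK\cdot2(p+2\tau)}{(qpK)^2}\le4 .
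\]
Also $|\E_td_i|\le2$. By Bernstein's inequality, the conditional probability that
$|d_i|\ge x$ is at most $Ce^{-cx}$. The second condition in \eqref{eq:oracle} thus
holds with an absolute constant $\kappa$.

Apply Proposition~\ref{prop:epoch} with $L=5\log K$ to each of the $O(\log K)$
epochs. This is allowed because $C_1$ is large. Each epoch halves the error bound,
so the final error is at most $c_0p$. The total failure probability is
$O(K^{-2})\le1/K$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Both parts use the variables $\chi_{ij}=\langle v_i,g_{ij}(R)\rangle$. Condition on
$R$. Since $\sigma=0$, we have $\chi_{ij}=0$ on correct pairs. On an outlier, let
$\ell=|P_iR_jc_{ji}|$, and let $\psi$ be the signed angle between $R_ic_{ij}$ and
$P_iR_jc_{ji}$. This angle is uniform and independent of $\ell$. With a suitable
orientation,
\[
 \chi_{ij}=\frac{\ell\sin\psi}{\sqrt{2-2\ell\cos\psi}},\qquad
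 \E\ell^2=1-\tfrac12|P_jv_i|^2\ge\tfrac12 .
\]
Thus $\chi_{ij}$ is symmetric and bounded by one. For $p\le1/2$,
\begin{equation}\label{eq:variance}
 \operatorname{Var}(\chi_{ij}\mid R)\ge(1-p)/16\ge1/32 .
\end{equation}

\begin{proof}[Proof of part (a)]
Let $n_i$ be the number of correct neighbors of $i$. Rotate $R_i$ alone by
$\exp(-\omega[v_i])$. The right derivative of $f/2$ at $\omega=0$ is at most
$n_i-\sum_j\chi_{ij}$. At a stationary point this derivative is nonnegative.

Let $\mathcal I=\{1,\dots,\lfloor K^{1/4}\rfloor\}$. Given $R$, the sums
$\sum_{j\notin\mathcal I}\chi_{ij}$, $i\in\mathcal I$, are independent and centered.
For large $K$ each has variance at least $K/64$. By the Berry--Esseen theorem, each
exceeds $\sqrt{K\log K}/16$ with probability at least
\[
 \Pr\big(\mathcal N(0,1)\ge\tfrac12\sqrt{\log K}\big)-CK^{-1/2}\ge K^{-1/6}.
\]
So one of them does, with probability tending to one. The terms with
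$j\in\mathcal I$ contribute at most $K^{1/4}$ in absolute value. By Chernoff's
bound, $\max_in_i\le\sqrt{K\log K}/18$ with probability tending to one. Hence
$n_i-\sum_j\chi_{ij}<0$ for some $i$.
\end{proof}

\begin{proof}[Proof of part (b)]
Assume the event of Lemma~\ref{lem:data}. If $p\le1/2$, assume also that
\begin{equation}\label{eq:spread}
 \frac1K\sum_{j\notin\{i,k\}}|g_{ij}(R)-\vartheta g_{kj}(R)|^2\ge\frac1{64}
 \qquad(i\ne k,\ \vartheta\in\{0,1\}).
\end{equation}
Given $R$, these summands are independent and bounded, and have mean at least
$1/32$ by \eqref{eq:variance}. So \eqref{eq:spread} fails with probability at most
$CK^2e^{-cK}\le1/K$.

Fix $i\ne k$. Put $Z=X_iR_i^T-X_kR_k^T$, and let $\Delta$ be its change in one
iteration. It suffices to show that
\begin{equation}\label{eq:pair}
 \E\|Z+\Delta\|_F^2\ge(1-C/\nu)\|Z\|_F^2 .
\end{equation}
With probability at least $1-2\rho_1$, neither image is updated. This proves
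\eqref{eq:pair} when $p^2s\ge c'$, for any fixed $c'>0$. We now assume
$p^2s<c'$, where $c'$ is a sufficiently small absolute constant. Then
$p\le\sqrt{c'}$ and $s\le K/4$.

By (R1) and \eqref{eq:outliers}, for every $l$,
\begin{equation}\label{eq:rows}
 \Big|\sum_jg_{lj}(X)\Big|\le3pK,\qquad \sum_j|g_{lj}(X)-g_{lj}(R)|\le3pK .
\end{equation}
Let $J_l=\mathbf 1\{l\in\cD\}\sum_{j\in\cS}g_{lj}(X)$. Since $ps\le\sqrt s$,
\eqref{eq:rows} and Hoeffding's inequality give
\[
 |\E J_l|\le3\rho_1ps,\qquad \E|J_l|^2\le C\rho_1s,\qquad \E|J_l|^4\le C\rho_1s^2 .
\]
Put $\Delta_1=-\frac\mu2[J_i-J_k]$. By \eqref{eq:retr}, $\|X_l-R_l\|\le p$ and
$\mu\le p$,
\begin{equation}\label{eq:moments}
 \|\E\Delta\|_F\le C\rho_1\mu ps,\qquad
 \E\|\Delta-\Delta_1\|_F^2\le C\rho_1(\mu^2p^2s+\mu^4s^2)\le Cc'\rho_1\mu^2s .
\end{equation}

Next we bound $\E\|\Delta_1\|_F^2$ from below. For some $\vartheta\in\{0,1\}$, the
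event that $i\in\cD$ and $\mathbf 1\{k\in\cD\}=\vartheta$ has probability at least
$\rho_1/2$. For BSGD we can and do take $\vartheta=0$. On this event, $J_i-J_k$ is a
sum of $s'\in[s/2,s]$ vectors sampled without replacement from the population
$g_{ij}(X)-\vartheta g_{kj}(X)$. The population has size $K'=K$ for independent
sampling, and $K'=K-2$ for BSGD, where $j\notin\{i,k\}$.

By \eqref{eq:spread} and \eqref{eq:rows}, the population has mean of norm $O(p)$
and mean square at least $1/64-O(p)$. Its variance is thus at least $1/100$. The
variance of the sum is $s'(K'-s')/(K'-1)$ times the population variance. Hence
$\E\|\Delta_1\|_F^2\ge c\rho_1\mu^2s$.

For small $c'$, \eqref{eq:moments} now gives $\E\|\Delta\|_F^2\ge c\rho_1\mu^2s$.
Expanding the square and minimizing over $\mu$, we obtain
\[
 \E\|Z+\Delta\|_F^2\ge\|Z\|_F^2-C\rho_1\mu ps\|Z\|_F+c\rho_1\mu^2s
 \ge(1-C'\rho_1p^2s)\|Z\|_F^2 .
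\]
Since $\rho_1p^2s\le2/\nu$, this proves \eqref{eq:pair}.
\end{proof}

\end{document}
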